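# The Exact Privacy of Multiplicative Obfuscation in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying private gradients or equations by a secret random matrix is a common way to seek privacy without losing accuracy. Over a finite field this hides everything except the solution. In this paper we determine what it can achieve over the reals, for arbitrary key distributions. Every key reveals a nested chain of subspaces shaped by the Hessian, and the best keys reveal essentially nothing else. For least squares with $n$ Gaussian records in dimension $D$, no key prevents membership inference when $D\ll n\ll D^{3/2}$. When $D^{3/2}/n\to\lambda$, the least membership advantage among keys of condition number at most $\kappa$ tends to
$$2\Phi\Big(\lambda\sqrt{(1+\pi^2/\ln^2\kappa)/6}\Big)-1,$$
where $\Phi$ is the normal distribution function. The attacks need no knowledge of the key distribution. We also treat data-dependent keys, and we prove a zero–one law for obfuscation by any real algebraic group.

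## I. Introduction

Organizations that hold medical or financial records often want a shared predictive model but cannot pool their data. They instead cooperate, through a server, to solve
$$\text{Find } x^*\in\arg\min_x f(x),\qquad f=\sum_{h=1}^C f_h,$$
where only client $h$ knows $f_h$. The gradients they exchange can expose individual records.

Gade and Vaidya [1] proposed POLAR-SGD, which disguises gradients by additive and multiplicative perturbations and still converges exactly. They argue that the perturbations are hard to undo because they need not follow any specific distribution. They also observe that privacy is paid for in speed rather than accuracy.

Their Remark 1 concedes that the total objective $f$ remains exposed. Indeed, the additive perturbations cancel and the multiplicative ones add up to a scalar. The natural strengthening replaces that scalar by a secret matrix $W$, so that the server sees only $W\nabla f$. The same device underlies transformation methods for linear systems and linear programs [2]–[4], cloud control [5] and private inference [6].

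In this paper we ask how private this can be with the best possible law of $W$, and how the answer depends on the conditioning of the obfuscated problem.

*Related Work:* Over a finite field, a uniform invertible key hides an invertible matrix perfectly [7]. Over the reals, privacy is often measured by the set of inputs consistent with an observation [5], [8], which does not limit statistical inference. Statistical guarantees are known for Gaussian keys [9], [10]. Negative results are known for linear programming transformations [11] and for adversaries with side knowledge [12]. A limit valid for all low-rank additive masks over finite fields appears in [13]. We know of no earlier work that determines the optimum over all real key distributions.

Our tools have classical origins. The flag space and the functional in Theorem 2 are Furstenberg's boundary and entropy [14]. Averaging over a triangular group is the Hunt–Stein method, whose failure for the full linear group is known in statistics [15]. Lemma 3 adapts Sutherland's ground-state computation [16], [17]. The attacks are tracing attacks in the sense of [18], and Theorem 3 uses Gaussian conditioning as in [19].

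*Contributions:*

- *Exact trade-off:* We find the optimal membership privacy at every condition number, with explicit attacks and matching keys.
- *Least leakage:* We identify what the best key reveals and compute its mutual information. With $n=O(D)$ records, order $D^2$ nats leak even if the key is adapted to a small constant times $D$ gradients.
- *General transformations:* We characterize the real algebraic transformation groups that can hide a given class of equivalent problems.

## II. Problem Formulation

### A. System Architecture

The clients share a *key*, a secret $m\times D$ matrix $W$ of rank $D\ge2$. At iterate $x$, client $h$ uploads $W\nabla f_h(x)+d_h$, where $\sum_h d_h=0$. We grant that the additive perturbations work ideally, so the server observes only $W\nabla f(x)$. This vector vanishes exactly at $x^*$.

### B. Learning Problem

We consider least squares with records $z_1,\dots,z_n\in\mathbb R^D$. Then $\nabla f(x)=Hx-b$, where $H=\sum_l z_lz_l^T\succ0$. Every observation is a function of the iterate and of $(WH,Wb)$. Conversely, $D+1$ affinely independent iterates determine this pair. No other affine obfuscation leaves a linear system with the same solution.

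**Lemma 1.** *Let $(H,b)\mapsto(Y,y)$ be affine. Suppose that $Yx=y$ has the unique solution $H^{-1}b$ for all $H\succ0$ and all $b$. Then $(Y,y)=(WH,Wb)$ for some key $W$.*

The condition number of $WH$ governs the speed of first-order solvers. When $H$ is close to a multiple of the identity, it is essentially $\operatorname{cond}(W)$.

### C. Privacy Model

We concede the minimizer. It is fixed and public, and the labels are $z_l^Tx^*$. An ideal protocol therefore reveals nothing, and the honest-but-curious server's observation is $Y=WH$. Except in Theorem 3, the key is independent of the data and otherwise arbitrary. By *Gaussian data* we mean independent $N(0,I)$ records.

In the membership problem, $z,z_1,\dots,z_n$ are Gaussian data. The Hessian is either $H_0=\sum_l z_lz_l^T$ or $H_1=H_0+zz^T$. The *advantage* of a test is its probability of answering "member" under $H_1$ minus that under $H_0$.

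Let $\mathrm{Adv}(W)$ be the best advantage of an adversary who sees $Y$ and knows $z$, all other records and the law of $W$.

**Problem 1.** *Determine $\mathrm{Adv}^*_\kappa=\inf\{\mathrm{Adv}(W):\operatorname{cond}(W)\le\kappa\text{ a.s.}\}$ and $\inf_W I(H;WH)$.*

### D. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean (Frobenius), operator and nuclear norms. The letter $c$ denotes constants independent of $D$ and $n$. Put $\rho_j=D+1-2j$ and $R=\sum_j\rho_j^2=(D^3-D)/3$. Note that
$$\sum_{j=1}^D\rho_jx_j=2\sum_{j<D}(x_1+\dots+x_j)-(D-1)\sum_{j=1}^Dx_j.\tag{1}$$

A *flag* $F$ is a chain of subspaces $F_1\subset\dots\subset F_{D-1}$ of $\mathbb R^D$ with $\dim F_j=j$. Let $\nu$ be the rotation-invariant (uniform) law on flags. Let $\mathrm{vol}_j(A,F)$ be the factor by which $A$ scales volume on $F_j$. With $P_j$ the orthogonal projection onto $F_j$, define
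$$B(F)=2\sum_{j<D}P_j-(D-1)I.$$
Its eigenvalues are the $\rho_j$.

For $Y$ of rank $D$, $\mathrm{flag}(Y)$ is the chain spanned by its successive rows, skipping dependent rows. Its log singular values are $a_1\ge\dots\ge a_D$, with right singular vectors $v_i$, and $a_{ij}=a_i-a_j$.

## III. Algorithms

### A. Attacks

Neither attack uses the law of the key or the other records.

**Algorithm 1** (Flag attack)

1. Compute $F=\mathrm{flag}(Y)$ by Gram–Schmidt.
2. Answer "member" if $z^TB(F)z>D^3/(3n)$.

**Algorithm 2** (Spectral attack, with parameter $0<\omega<\pi/\ln\kappa$)

1. If $\ln\operatorname{cond}(Y)\ge\pi/\omega$, answer arbitrarily. Otherwise compute
$$\Psi=\frac12\sum_i\sum_{j\ne i}\big(\omega\cot\omega a_{ij}-\coth a_{ij}\big)v_iv_i^T,\qquad \sigma^2=\frac{2|\Psi|^2}{D(D+2)}.$$
The coefficient is taken to be zero when $a_{ij}=0$.
2. With $v=z/|z|$, answer "member" if
$$v^T\Psi v<-\frac{D}{2n}\Big(\sigma^2+\frac{(1+\omega^2)D}{6}\Big).$$

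### B. Keys

Both keys have the form $O_1\,\mathrm{diag}(e^{a_i})\,O_2$. The matrices $O_1,O_2$ are Haar orthogonal, and $O_1,O_2,a$ are independent.

1) *Log-normal key $W_r$.* Before sorting, the $a_i$ are independent $N(0,r^2)$.

2) *Circular key.* Put $L=\ln\kappa$, $\omega_*=\pi/L$ and $s=\sqrt D$. Before sorting, $a\in(0,L)^D$ has density proportional to
$$\prod_{i<j}|\sin\omega_*a_{ij}|\;\prod_i(\sin\omega_*a_i)^{2s}.\tag{2}$$
This key has condition number at most $\kappa$.

## IV. Main Results

**Theorem 1 (Privacy versus conditioning).** *Fix $1<\kappa\le\infty$. If $D\to\infty$ and $D^{3/2}/n\to\lambda\in(0,\infty)$, then*
$$\mathrm{Adv}^*_\kappa\longrightarrow2\Phi(\theta)-1,\qquad\theta=\lambda\sqrt{\frac16\Big(1+\frac{\pi^2}{\ln^2\kappa}\Big)}.$$
*For finite $\kappa$, the circular key attains this value, and Algorithm 2 guarantees it against every key as $\omega\uparrow\omega_*$. For $\kappa=\infty$, Algorithm 1 guarantees it. If instead $D\ll n\ll D^{3/2}$, Algorithm 1 has advantage $1-o(1)$ against every key.*

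Worse conditioning thus buys some privacy, but the gain saturates. The next result identifies what can never be removed. For a uniform flag $F$, define
$$\Lambda(H)=2\sum_{j<D}\mathbb E\ln\mathrm{vol}_j(H,F)-(D-1)\ln\det H.$$

**Theorem 2 (Least leakage).**

*(i) There are randomized maps, not depending on $H$, that turn one sample of $HF$ into a matrix whose total variation distance from $W_rH$ tends to zero as $r\to\infty$, for every $H\succ0$.*

*(ii) Suppose the law of $H$ is invariant under orthogonal conjugation and $\mathbb E\|\ln H\|^2<\infty$. Then*
$$\inf_W I(H;WH)=\lim_{r\to\infty}I(H;W_rH)=\mathbb E\Lambda(H).$$

*(iii) For Gaussian data with $D\to\infty$ and $n/D\to\infty$, this value is $(1+o(1))D^3/(3n)$.*

The key $W=H^{-1}$ hides everything, so one may hope to gain by adapting the key to a few gradients.

**Theorem 3 (Data-dependent keys).** *There is an absolute constant $c_0>0$ with the following property. Take Gaussian data with $n\ge D$. Let $W$ be computed from independent randomness, $x^*$, and $q\le c_0D^{3/2}/\sqrt n$ adaptively chosen evaluations of $\nabla f$. Then $I(H;WH)\ge(D^3-D)/(96n)$.*

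For $n=O(D)$ the bound on $q$ is tight up to a constant, since $D$ evaluations determine $H$.

Finally, let a real algebraic matrix group $G$ act linearly and algebraically on problem instances. Affine actions are included by adding a coordinate. A key $g\in G$, independent of the instance $p$, turns it into $gp$. One would like to reveal only the orbit $\mathcal O=Gp$. Let $P$ be a minimal parabolic subgroup of $G$ (Appendix F). For $G=GL_D(\mathbb R)$, it is the lower triangular group.

**Theorem 4 (Zero–one law).**

*(a) If $P$ has a dense orbit in $\mathcal O$, there are random keys $g_r$ such that $\mathrm{TV}(g_rp,g_rp')\to0$, uniformly for $p,p'$ in compact subsets of $\mathcal O$.*

*(b) Otherwise, for every $\varepsilon>0$ there are two compactly supported laws on $\mathcal O$ and a single test with the following property. For every key $g$, the test identifies from $gp$ which law generated $p$, with error at most $\varepsilon$.*

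## V. Analysis and Discussion

### A. Privacy Analysis

We state the main lemmas here and prove all results in the appendix. The first says that a key cannot stop $H$ from acting on a flag.

**Lemma 2 (Flags).** *We have $\mathrm{flag}(WH)=H\,\mathrm{flag}(W)$. If $F\sim\nu$, the law $H\nu$ of $HF$ satisfies $\mathrm{KL}(H\nu\,\|\,\nu)=\Lambda(H)$.*

For bounded condition number we use calculus on matrices. Let
$$X_E\varphi(Y)=\tfrac{d}{dt}\varphi(Ye^{tE})\big|_{t=0}.$$
Let $\nabla\varphi$ be the symmetric matrix with $\operatorname{tr}(E\nabla\varphi)=X_E\varphi$ for symmetric $E$. Let $\mathcal L=\sum_EX_E^2$, summed over an orthonormal basis of symmetric matrices. If $\varphi$ depends only on $a$, then $\nabla\varphi=\sum_i(\partial_i\varphi)v_iv_i^T$.

On the set $\ln\operatorname{cond}(Y)<\pi/\omega$, define
$$u_\omega(Y)=\prod_{i<j}\Big(\frac{\sin\omega a_{ij}}{\sinh a_{ij}}\Big)^{1/2},\qquad U=\ln u_\omega,\qquad V=-\frac{\mathcal Lu_\omega}{u_\omega}.$$
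The matrix $\Psi$ in Algorithm 2 is $\nabla U$. It is traceless because $u_\omega$ is scale invariant.

**Lemma 3 (Ground state).**
$$V=(1+\omega^2)\frac R4+\frac12\sum_{i<j}\Big(\frac{\omega^2}{\sin^2\omega a_{ij}}-\frac1{\sinh^2a_{ij}}\Big)\ \ge\ (1+\omega^2)\frac R4.$$

**Lemma 4 (Smoothness).** *Fix $L'<\pi/\omega$ and let $\ln\operatorname{cond}(Y)\le L'$. On an operator-norm ball about $0$, the function $Z\mapsto U(Y(I+Z))$ is smooth. For $1\le k\le3$, its $k$-th derivative in directions $Z_1,\dots,Z_k$ is bounded by $cD\|Z_1\|_*\prod_{i>1}\|Z_i\|$. The radius and $c$ depend only on $\omega$ and $L'$.*

Integrals below are with respect to Haar measure on $GL_D(\mathbb R)$, which is bi-invariant. In singular value coordinates it has density proportional to $J(a)=\prod_{i<j}|\sinh a_{ij}|$. Hence the circular key has density $\varphi^2$, where
$$\varphi\propto u_{\omega_*}\prod_i(\sin\omega_*a_i)^s\quad\text{on }(0,L)^D,$$
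and $\varphi=0$ elsewhere. This key nearly saturates Lemma 3.

**Lemma 5 (Energy).** *For fixed $\kappa$,*
$$\int|\nabla\varphi|^2\le(1+\omega_*^2)R/4+O(D^{5/2}),\qquad\int(\operatorname{tr}\nabla\varphi)^2=O(D^2).$$

### B. Consequences

Theorem 4 decides several standard schemes. In each row the keys range over all invertible $D\times D$ matrices.

| Obfuscation | Action of triangular keys | Can it hide? |
|---|---|---|
| One nonzero gradient, $g\mapsto Wg$ | $\{g_1\neq0\}$ is one orbit | Yes |
| Two independent gradients $g,g'$ under one key | The sign of $g_1g_1'$ is preserved | No |
| Change of variables, $H\mapsto WHW^T$, $H\succ0$ | Transitive, by Cholesky factorization | Yes |
| The same with $H$ invertible and indefinite | The sign of $H_{11}$ is preserved | No |
| Two-sided mask, $A\mapsto WAW'^T$, $A$ invertible | Dense orbit, by LU factorization | Yes |
| Change of state coordinates in a controllable system | $\dim\mathcal O=D^2>\dim P$ | No |

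For learning, the conclusion is that a secret change of variables can hide the Hessian, while mixing the equations cannot. The price is that the clients must decode the server's answer.

### C. Extensions and Future Work

Our results concern a key that is reused across iterations. They do not rule out protocols that combine many different keys, or general secure computation. Theorems 1 and 3 assume Gaussian records, and we leave other data distributions open. We also do not know whether the query bound in Theorem 3 is tight when $n\gg D$.

## VI. Conclusion

We determined the best privacy that multiplicative obfuscation can provide for real least squares problems. A flag always leaks, and keeping the key distribution secret does not prevent its use. The trade-off with conditioning is the factor $1+\pi^2/\ln^2\kappa$. For general transformations, hiding is possible exactly when a minimal parabolic subgroup has a dense orbit.

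## VII. Appendix

We use two standard facts. For Gaussian data with $n\ge D$, we have $\mathbb E\|H-nI\|\le c\sqrt{nD}$ [20]. For a uniform unit vector $v$ and a quadratic form $Q$ on symmetric matrices,
$$\mathbb E\,Q(vv^T)=\eta\big(\operatorname{tr}Q+\tfrac12Q(I)\big),\qquad\eta=\frac2{D(D+2)}.\tag{3}$$

### A. Proofs of the Lemmas

*Proof of Lemma 1.* Write $Y=Y_0+\alpha(H)+\beta(b)$ and $y=y_0+\gamma(H)+Wb$, with $\alpha,\beta,\gamma$ linear. Substituting $b=Hx$ in $Yx=y$ gives a polynomial identity in $(H,x)$.

Comparing bidegrees gives $Y_0=0$, $y_0=0$, $\gamma=0$, $\alpha(H)=WH$ and $\beta(Hx)x=0$. For $x\ne0$, the vector $Hx$ takes every value as $H$ ranges over symmetric matrices, so $\beta=0$. Uniqueness forces $W$ to have rank $D$. □

*Proof of Lemma 2.* Right multiplication by $H$ applies $H^T=H$ to each row and preserves linear dependencies. This proves the first claim.

To find the Jacobian of $H$ at a flag $F$, compose with rotations on both sides. Then $F$ is the standard flag and the map is an upper triangular matrix $T$ with positive diagonal. The tangent space consists of matrices modulo upper triangular ones. On it $T$ acts by conjugation, with determinant
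$$\prod_{i>j}T_{ii}/T_{jj}=\prod_jT_{jj}^{-\rho_j}.$$
The density of $H\nu$ at $HF$ is the reciprocal. Since $\mathrm{vol}_j(H,F)=T_{11}\cdots T_{jj}$, Eq. (1) shows that its expected logarithm is $\Lambda(H)$. □

*Proof of Lemma 3.* By invariance and continuity, take $Y=\mathrm{diag}(e^{a_i})$ with distinct $a_i$. Diagonal directions contribute $\sum_i\partial_i^2$ to $\mathcal L$.

The direction $(e_ie_j^T+e_je_i^T)/\sqrt2$ preserves $a_i+a_j$ and gives $\cosh a_{ij}(t)=\cosh a_{ij}\cosh\sqrt2t$. Thus, on functions of $a$,
$$\mathcal L=\sum_i\partial_i^2+\sum_{i<j}\coth a_{ij}\,(\partial_i-\partial_j)=J^{-1}\sum_i\partial_iJ\partial_i.$$
Write $u_\omega=p_1/p_2$ with $p_2=J^{1/2}$. Then $\mathcal Lu_\omega/u_\omega=\sum_i\partial_i^2p_1/p_1-\sum_i\partial_i^2p_2/p_2$.

Both functions have the form $p=\prod_{i<j}\zeta(a_{ij})^{1/2}$ with $\zeta''=\epsilon\zeta$, where $\epsilon=-\omega^2$ or $\epsilon=1$. Put $k=\zeta'/\zeta$ and $k_{ij}=k(a_{ij})$. Then $k'=\epsilon-k^2$, and the addition formula gives $k_{ij}k_{il}+k_{ji}k_{jl}+k_{li}k_{lj}=\epsilon$. Therefore
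$$\sum_i\frac{\partial_i^2p}{p}=\sum_{i<j}(\epsilon-k_{ij}^2)+\frac12\sum_{i<j}k_{ij}^2+\frac\epsilon2\binom D3=\frac{\epsilon R}4-\frac12\sum_{i<j}(k_{ij}^2-\epsilon).$$
Subtracting the two cases gives the formula. The inequality follows from $\omega^2/\sin^2\omega x\ge x^{-2}\ge1/\sinh^2x$. □

*Proof of Lemma 4.* Rescale $Y$ and put $M=(I+Z)^TY^TY(I+Z)$. For small $\|Z\|$, the spectrum of $M$ lies in a fixed positive interval whose endpoints have ratio less than $e^{2\pi/\omega}$.

Let $g(x,y)=\ln(\sin\omega\delta/\sinh\delta)$ with $\delta=\frac12\ln(x/y)$. This function is holomorphic near the square of that interval. For a fixed contour around the interval, Cauchy's formula gives
$$U=\frac1{4(2\pi i)^2}\oint\!\!\oint g(x,y)\operatorname{tr}(x-M)^{-1}\operatorname{tr}(y-M)^{-1}\,dx\,dy+\text{const}.$$
Each term of a derivative is a product of two traces, whose factors are directions or matrices of bounded operator norm. Bound the trace containing $Z_1$ using $\|Z_1\|_*$. Bound the other by $D$ times an operator norm. □

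*Proof of Lemma 5.* The vector fields $X_E$ preserve Haar measure. If $\varphi=u_\omega h$ with $\omega\le\omega_*$, integration by parts gives
$$\int|\nabla\varphi|^2=\int u_\omega^2|\nabla h|^2+\int V\varphi^2.\tag{4}$$
There are no boundary terms for $s\ge2$. Indeed, put $b_i=\omega_*a_i$. The factor $\prod_i\sin^{2s}b_i$ absorbs the singularities of the first two derivatives of $U$, which have order at most $(\min_i\sin b_i)^{-2}$.

Let $c_i=\cot b_i$, $A_1=\mathbb E\sum_ic_i^2$ and $A_2=\mathbb E(\sum_ic_i)^2$. Integration by parts against (2) gives, for $\psi=c_i$ or $\psi=\sum_jc_j$,
$$\mathbb E\Big[\frac{\partial\psi}{\partial b_i}+\psi\Big(2sc_i+\sum_{j\ne i}\cot(b_i-b_j)\Big)\Big]=0.$$
Sum over $i$ and use $(c_i-c_j)\cot(b_i-b_j)=-(1+c_ic_j)$. The two choices of $\psi$ yield
$$(2s-1)A_1=\frac{D(D+1)}2+\frac{A_2-A_1}2,\qquad2sA_2=D+A_1.$$
Since $s=\sqrt D$, we obtain $A_1=O(D^{3/2})$ and $A_2=O(D)$. Hence $\int(\operatorname{tr}\nabla\varphi)^2=s^2\omega_*^2A_2=O(D^2)$.

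Now take $\omega=\omega_*$ in (4). Its first term is $s^2\omega_*^2A_1=O(D^{5/2})$. For the second, use
$$\frac{\omega_*^2}{\sin^2\omega_*x}=\sum_{k\in\mathbb Z}(x-kL)^{-2},\qquad x^{-2}-\sinh^{-2}x\le\tfrac13.$$
Each summand in Lemma 3 is therefore at most $(L-a_{ij})^{-2}+(1+\omega_*^2)/3$.

Also $L-a_{ij}=(L-a_i)+a_j\ge(\sin b_i+\sin b_j)/\omega_*$. Thus
$$\mathbb E\sum_{i<j}(L-a_{ij})^{-2}\le\omega_*^2D(D+A_1)=O(D^{5/2}).\qquad\square$$

### B. Proof of Theorem 1: The Attacks

Put $t=D/n$, $v=z/|z|$, $\Pi=vv^T$ and $w=H_0^{-1}z$. Since $n/D\to\infty$,
$$|w-z/n|=o_P(\sqrt D/n),\qquad\|I+wz^T-e^{t\Pi}\|=o_P(t).\tag{5}$$
All estimates below are uniform in the key.

*Flag attack.* Let $F=\mathrm{flag}(WH_0)$, which is independent of $z$. The statistic $z^TB(F)z$ has the law of $\sum_j\rho_jg_j^2$, with independent standard normal $g_j$. Divided by $\sqrt{2R}$, it is asymptotically standard normal.

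Under $H_1$ the observed flag is $MF$, where $M=I+zw^T$. The space $F_j+\mathbb Rz$ is $M$-invariant, with determinant $1+w^Tz$, and $Mz=(1+w^Tz)z$. Computing volume as base times height gives
$$\operatorname{dist}(z,MF_j)=\frac{\operatorname{dist}(z,F_j)}{\mathrm{vol}_j(M,F)}.$$
Projecting onto $F_j$ shows that $\mathrm{vol}_j(M,F)\ge|1+w^TP_jz|$.

By Kolmogorov's maximal inequality, $|P_jz|^2=j+o_P(D)$ uniformly in $j$. With (5), this gives $w^TP_jz=(j+o_P(D))/n$. Therefore
$$z^TB(MF)z-z^TB(F)z\ \ge\ 2\sum_{j<D}(D-j+o_P(D))\frac{2j+o_P(D)}n=\Big(\frac23+o_P(1)\Big)\frac{D^3}n.$$
The threshold is half of this shift. Both error probabilities are thus at most $\Phi(-\lambda/\sqrt6)+o(1)$. They tend to zero if $n\ll D^{3/2}$.

*Local expansion.* From now on $t^2D\to\lambda^2$. Fix $\omega<\omega_*$ and $L<L'<\pi/\omega$. Let $\ln\operatorname{cond}(Y)\le L'$, let $v$ be uniform, and write $Y(r)=Ye^{r\Pi}$. Define $S=v^T\Psi v$ and $\beta=-X_\Pi^2U(Y)$. For $|r|\le t$, Lemma 4 gives
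$$U(Y(r))=U(Y)+rS-\tfrac12r^2\beta+o(1),\qquad t\,v^T\Psi(Y(t))v=tS-t^2\beta+o(1).\tag{6}$$
It also gives $\|\Psi\|\le cD$ and, for small $Z$,
$$\|\Psi(Y(I+Z))-\Psi(Y)\|\le cD\|Z\|.\tag{7}$$

By (3), $\mathbb E_vS^2=\sigma^2$, and $t\sigma$ is bounded. If $\psi_i$ are the eigenvalues of $\Psi$, then $tS$ has the law of $t\sum_i\psi_i(g_i^2-1)/|g|^2$. Since $\max_i|t\psi_i/D|\to0$, the Lindeberg theorem shows that the Lévy distance between $tS$ and $N(0,t^2\sigma^2)$ tends to zero, uniformly in $Y$.

Next, $\beta=S^2-X_\Pi^2u_\omega/u_\omega$. Eq. (3) and scale invariance give
$$\bar\beta:=\mathbb E_v\beta=\sigma^2+\eta V.\tag{8}$$
By Lemma 4, $\beta$ is $cD$-Lipschitz in $v$. The Poincaré inequality on the sphere then gives $\beta=\bar\beta+O_P(\sqrt D)$.

*Spectral attack.* Apply this expansion to $Y=WH_0$, which satisfies $\ln\operatorname{cond}(Y)\le L'$ with probability tending to one. Put $x=t\sigma$ and $\theta_\omega=\lambda\sqrt{(1+\omega^2)/6}$.

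Under $H_1$ the observation is $Y(I+wz^T)$. By (5)–(8) and Lemma 3, this lowers $tS$ by at least $x^2+\theta_\omega^2-o_P(1)$. By (7), it changes $x$ by $o_P(1)$.

Algorithm 2 compares $tS$ with $-(x^2+\theta_\omega^2)/2+o(1)$. Along any sequence on which $x$ converges, each error probability is asymptotically at most
$$\Phi\Big(-\frac{x^2+\theta_\omega^2}{2x}\Big)\le\Phi(-\theta_\omega),$$
where the left side is zero at $x=0$. Since $x$ is bounded, the estimate is uniform. Letting $\omega\uparrow\omega_*$ proves the lower bound. □

### C. Proof of Theorem 1: Optimality of the Circular Key

The case $\kappa=\infty$ follows by letting $\kappa$ grow, so fix a finite $\kappa$.

*Step 1: Reduction.* Given all records, the adversary must distinguish $W$ from $WH_1H_0^{-1}=W(I+zw^T)$.

By rotation invariance, $\|X_\Pi\varphi\|_{L^2}$ does not depend on $v$. It is therefore $O(\sqrt D)$ by (3) and Lemma 5. Antisymmetric directions annihilate $\varphi$. Decomposing the symmetric part of a matrix $Z$ gives
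$$\|X_Z\varphi\|_{L^2}\le c\sqrt D\,\|Z\|_*.$$
The matrices $I+zw^T$ and $e^{t\Pi}$ differ by a matrix of rank at most two and norm $o_P(D^{-1/2})$. Integrating along the segment between them shows that the corresponding laws have Hellinger distance $o_P(1)$.

It therefore suffices to show $\liminf\Omega\ge2\Phi(-\theta)$, where
$$\Omega:=1-\mathbb E_v\mathrm{TV}(W,We^{t\Pi})=\mathbb E_v\int\min_\pm\varphi(Y(\pm t/2))^2\,dY.$$
The equality uses invariance of Haar measure.

*Step 2: Moments.* Fix $\omega<\omega_*$ and write $\varphi=uh$ with $u=u_\omega$. Put $\varepsilon^2=\lambda^2(\omega_*^2-\omega^2)/6$. Expectations now refer to $Y\sim\varphi^2$ and an independent uniform $v$.

Lemma 5 gives $t^2\eta\int|\nabla\varphi|^2\le\theta^2+o(1)$. By (4) and Lemma 3,
$$t^2\eta\,\mathbb EV\le\theta^2+o(1),\qquad t^2\eta\int u^2|\nabla h|^2\le\varepsilon^2+o(1).$$
Since $\varphi\Psi=\nabla\varphi-u\nabla h$, the triangle inequality and (8) give
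$$t(\mathbb E\sigma^2)^{1/2}\le\theta+\varepsilon+o(1),\qquad t^2\,\mathbb E\bar\beta\le(\theta+\varepsilon)^2+\theta^2+o(1).\tag{9}$$
Also $u\operatorname{tr}\nabla h=\operatorname{tr}\nabla\varphi$. Hence (3) and Lemma 5 give
$$t\,\|uX_\Pi h\|_{L^2(dY\,dv)}\le\varepsilon+o(1).\tag{10}$$

*Step 3: Replacing $\varphi$ by $u$.* Fix $A\ge1$ and let
$$\mathcal G=\{\varphi(Y)>0,\ t|S|\le A,\ \beta\ge0\}.$$
By Chebyshev's inequality and $\bar\beta\ge cD$, its complement has probability at most $(\theta+\varepsilon)^2/A^2+o(1)$.

For $r=\pm t/2$,
$$\varphi(Y(r))-\varphi(Y)\frac{u(Y(r))}{u(Y)}=\int_0^r\frac{u(Y(r))}{u(Y(r'))}\,(uX_\Pi h)(Y(r'))\,dr'.$$
On $\mathcal G$, Eq. (6) bounds the ratio inside the integral by $e^A$ for large $D$. By (10) and invariance, the left side has $L^2(\mathcal G,dY\,dv)$ norm at most $e^A\varepsilon+o(1)$.

Now $\Omega\ge\mathbb E\min\{1,\min_\pm\varphi(Y(\pm t/2))^2/\varphi(Y)^2\}$, and $y\mapsto\min(1,y^2)$ is 2-Lipschitz. Using (6) and the normal approximation of $tS$, we obtain
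$$\Omega\ge\mathbb E\exp\big(-t\sigma|g|-t^2\bar\beta/4\big)-4e^A\varepsilon-\frac{(\theta+\varepsilon)^2}{A^2}-o(1),$$
where $g$ is an independent standard normal variable.

*Step 4: Limits.* Apply Jensen's inequality in $Y$ and then (9). Let $D\to\infty$, then $\omega\uparrow\omega_*$, and finally $A\to\infty$. This gives
$$\liminf\Omega\ge e^{-\theta^2/2}\,\mathbb Ee^{-\theta|g|}=2\Phi(-\theta).\qquad\square$$

### D. Proof of Theorem 2

*Lower bound in (ii).* Let $F=\mathrm{flag}(W)$ and let $O$ be an independent Haar orthogonal matrix. Put $H'=OHO^T$ and $F'=OF$. Then $H'$ is independent of $(O,F)$, and both $F'$ and $H'F'$ are uniform. By Lemma 2,
$$I(H;WH)\ge I(H;HF)=I(H';H'F'\mid O)\ge I(H';H'F')=\mathbb E\Lambda(H).$$

*Upper bound in (ii), and (i).* The Haar density of $W_r$ is proportional to $e^{-|a|^2/2r^2}/J(a)$. Fix $H$, and let $a,a'$ be the sorted log singular values of $W_r$ and $W_rH$. Then $|a'_j-a_j|\le\|\ln H\|$, and
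$$\mathrm{KL}(W_rH\,\|\,W_r)=\mathbb E\Big[\frac{|a'|^2-|a|^2}{2r^2}+\ln\frac{J(a')}{J(a)}\Big].$$
The first term tends to zero because $\mathbb E|a|\le r\sqrt D$. For the second,
$$\ln\frac{J(a')}{J(a)}\le\sum_j\rho_j(a'_j-a_j)-\sum_{i<j}\ln(1-e^{-2a_{ij}}).$$
The last sum has expectation tending to zero.

Couple the keys by fixing $O_1,O_2$ and $a/r$. All gaps $a_{ij}$ then diverge, so the normalized exterior power $\wedge^jW_r$ tends to a rank-one map. Hence
$$\sum_{i\le j}(a'_i-a_i)=\ln\frac{\|\wedge^j(W_rH)\|}{\|\wedge^jW_r\|}\longrightarrow\ln\mathrm{vol}_j(H,F),$$
where $F$ is the uniform flag of right singular vectors. By (1) and dominated convergence,
$$\limsup_r\mathrm{KL}(W_rH\,\|\,W_r)\le\Lambda(H).\tag{11}$$
The same domination allows us to average (11) over $H$. Since $I(H;W_rH)\le\mathbb E_H\mathrm{KL}(W_rH\,\|\,W_r)$, part (ii) follows.

For (i), map a flag $F'$ to a sample of $W_r$ conditioned on $\mathrm{flag}(W_r)=F'$. Note that $\mathrm{flag}(W_r)$ is uniform. By the chain rule and Lemma 2, the divergence of $W_rH$ from this simulation equals $\mathrm{KL}(W_rH\,\|\,W_r)-\Lambda(H)$. It tends to zero by (11), and Pinsker's inequality finishes the argument.

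*Part (iii).* By rotation invariance, take $F$ to be standard. Write $H=X^TX$ with $X=[X_1\ X_2]$ Gaussian, where $X_1$ has $j$ columns. Put $\Sigma=X_1^TX_1$ and $N=X_2^TX_1\Sigma^{-1/2}$. Then $N$ is standard Gaussian and independent of $\Sigma$, and
$$\mathrm{vol}_j(H,F)^2=\det\Sigma\,\det(\Sigma+N^TN).$$
These are $j\times j$ Wishart determinants with $n$ and $n+D-j$ degrees of freedom. With $\ell(k)=\mathbb E\ln\chi_k^2$, Bartlett's decomposition gives
$$\mathbb E\Lambda(H)=\sum_{j<D}\sum_{i=0}^{j-1}\big[\ell(n-i)+\ell(n+D-j-i)\big]-(D-1)\sum_{i=0}^{D-1}\ell(n-i).$$
Uniformly for $|k|\le D$, we have $\ell(n+k)=\ell(n)+k/n+o(D/n)$. The terms $\ell(n)$ cancel, leaving
$$\frac1n\Big(\sum_{j<D}j\rho_j+\frac{D(D-1)^2}2\Big)+o\Big(\frac{D^3}n\Big)=(1+o(1))\frac{D^3}{3n}.\qquad\square$$

### E. Proof of Theorem 3

Write $H=X^TX$. Given $x^*$, a gradient is a product $Hy$. We give the key designer both $Xy$ and $X^T(Xy)$. Let $Q_1$ and $Q_2$ project onto the orthogonal complements of the vectors $Xy$ and of the vectors $y$, respectively.

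Each answer consists of linear functionals of $X$ determined by the past. By induction, given the transcript and the designer's randomness, $Q_1XQ_2$ is distributed as the same compression of a fresh Gaussian matrix.

For an independent standard Gaussian matrix $N$, put
$$X'=Q_1XQ_2+N-Q_1NQ_2,\qquad H'=X'^TX'.$$
Then $H'$ has the law of $H$ and is independent of $W$. Moreover, $X-X'$ has rank at most $2q$, so $H-H'$ has rank at most $4q$.

Let $F=\mathrm{flag}(W)$ and $\Theta(H)=\operatorname{tr}[B(HF)(H-nI)]$. The spaces $HF_j$ and $H'F_j$ share a subspace of codimension at most $4q$ in each. Hence $\|B(HF)-B(H'F)\|_*\le16qD$. Since $\|B\|\le D$,
$$\mathbb E|\Theta(H)-\Theta(H')|\le24qD\,\mathbb E\|H-nI\|\le cqD\sqrt{nD}.\tag{12}$$

To bound $\mathbb E\Theta(H')$, take $F$ to be standard. Let $H'=\Gamma\Gamma^T$ with $\Gamma$ lower triangular, so that $H'F=\Gamma F$. Factor $\Gamma=OT$ with $O$ orthogonal and $T$ upper triangular. Since $\rho$ is decreasing and sums to zero,
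$$\Theta(H')=\sum_{i\le j}\rho_iT_{ij}^2\ge\sum_j\rho_j|\Gamma e_j|^2.$$
Bartlett's decomposition gives $\mathbb E|\Gamma e_j|^2=n+\rho_j$. Thus $\mathbb E\Theta(H')\ge R$. For small $c_0$, Eq. (12) yields $\mathbb E\Theta(H)\ge R/2$.

For a fixed flag $F'$, $\operatorname{tr}[B(F')H]$ is a sum of independent variables $\rho_j\chi^2_n$. At $\xi=1/(8n)$, its log moment generating function is
$$-\frac n2\sum_j\ln(1-2\xi\rho_j)\le2n\xi^2R.$$
The Donsker–Varadhan inequality now gives
$$I(H;WH)\ge I(H;HF)\ge\frac{\xi R}2-2n\xi^2R=\frac R{32n}.\qquad\square$$

### F. Proof of Theorem 4

Let $KAN$ be an Iwasawa decomposition of a reductive Levi factor of $G$. We take $P$ to be the normalizer in $G$ of the group generated by $AN$ and the unipotent radical. We use the following standard facts [14], [21], [22].

1. The group $K$ is compact, $P$ is algebraic, and $G=PK$.
2. The group $P$ is amenable. Thus there are random $t_r\in P$ with $\mathrm{TV}(t_rt,t_r)\to0$ for every $t\in P$.
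3. For every nonempty open $\mathcal U=P\,\mathcal U\subset G$ and every $\varepsilon>0$, some $h\in G$ satisfies $\Pr(kh\in\mathcal U)>1-\varepsilon$, where $k$ is Haar distributed on $K$. This is the contraction of the open Bruhat cell to a point.
4. The orbit $\mathcal O$ is locally compact, and $g\mapsto gp$ is an open map onto it.

*Part (a).* Let $Pp_0$ be dense and fix $p\in\mathcal O$. The set $\{g:gp\notin Pp_0\}$ is semialgebraic and has empty interior by Fact 4. It is therefore Haar null.

Take any random $g'\in G$ with a Haar density, independent of $t_r$, and set $g_r=t_rg'$. Almost surely $g'p=tp_0$ for some $t\in P$. Fact 2 and dominated convergence give $\mathrm{TV}(g_rp,t_rp_0)\to0$.

Moreover, $\mathrm{TV}(g_rhp,g_rp)\le\mathrm{TV}(g'h,g')$. The right side does not depend on $r$ and tends to zero as $h\to1$. This equicontinuity makes the convergence uniform on compact sets. The triangle inequality gives (a).

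*Part (b).* Suppose every nonempty $P$-invariant open subset of $\mathcal O$ were dense. Baire's theorem, applied to the $P$-saturations of a countable base, would then give a dense orbit. Hence there are disjoint nonempty $P$-invariant open sets $\mathcal U_0,\mathcal U_1\subset\mathcal O$.

By Fact 3, there are $p_0,p_1\in\mathcal O$ with $\Pr(kp_i\in\mathcal U_i)>1-\varepsilon$. Use the laws of $kp_0$ and $kp_1$, and test whether the observation lies in $\mathcal U_1$.

Write any key as $g=tk_0$ with $t\in P$ and $k_0\in K$. Then $gkp_i\in\mathcal U_i$ if and only if $k_0kp_i\in\mathcal U_i$. Since $k_0k$ is Haar distributed, the error is less than $\varepsilon$ for every key. □
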